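\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\signSGD}{\textsc{signSGD}}
\newcommand{\medianSGD}{\textsc{medianSGD}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\med}{median}
\DeclareMathOperator{\spr}{spread}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Cyclic Dither for Heterogeneous Distributed Training:\\ Closing the Median--Mean Gap Exactly and Optimally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Median-based algorithms such as \medianSGD{} and \signSGD{} with majority vote can fail on heterogeneous data, because the median of the local gradients is not their mean. Chen et al.\ (2019) showed that independent noise shrinks this gap as the noise level tends to infinity. They asked which noise is best, whether it must cost Byzantine robustness, and how it relates to dither.

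We answer these questions by correlating the noise across workers. Take an odd number $M$ of values in an unknown interval of length $\Delta$, and add a random permutation of an arithmetic progression contained in $[-\Delta,\Delta]$. For the right step, the expected median is \emph{exactly} the mean, and the variance is at most $7\Delta^2/(24(M-1))$. The constant $7/24$ is asymptotically optimal among all joint noise distributions. Against $o(M)$ Byzantine workers, the same construction has asymptotically the smallest worst-case bias of any protocol. A variant makes the whole distribution of the error independent of the inputs, up to total variation $e^{-\Omega(M)}$. As a result, both algorithms converge on heterogeneous data, with sub-sampling, at the rate $\tilde O(1/\sqrt{MT})$.
\end{abstract}

\section{Introduction}

In distributed training, $M$ workers cooperate through a server to solve
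\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x)\triangleq\frac1M\sum_{i=1}^M f_i(x),
\end{equation}
where $f_i$ is the loss on the data of worker $i$. Two well-known algorithms avoid averaging the local gradients. \medianSGD{} \citep{yin} takes their coordinate-wise median, which limits the influence of Byzantine workers. \signSGD{} \citep{bernstein} takes a majority vote of their signs, which needs one bit per coordinate in each direction.

\citet{chen} observed that the vote is the sign of the median, and that both algorithms can stall when the $f_i$ differ. Their remedy is to perturb the gradients. If $M$ numbers differ by at most $\Delta$ and each receives smooth symmetric iid noise of scale $b$, then the median has bias $O(\Delta^2/b)$ and variance $O(b^2)$ as an estimator of the mean. Letting $b$ grow with the number $T$ of rounds, they obtain the rate $O(d^{3/4}/T^{1/4})$ for the squared gradient norm. Their paper ends with four questions. What is the best noise distribution? Is there a trade-off between accuracy and Byzantine robustness? Can the perturbation be combined with sub-sampling? Is there a real connection with dither in quantization?

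The answers become simple once the workers' noises are allowed to depend on each other. Take the numbers $1,2,10$ from their example, and add the three cyclic shifts of $(-5,0,5)$:
\[
\med(-4,2,15)=2,\qquad \med(1,7,5)=5,\qquad \med(6,-3,10)=6.
\]
The medians sum to $13=1+2+10$. Such an identity is obvious for offsets spaced more than $\Delta$ apart, since the offsets alone then decide which worker is selected. That choice is of little use: its variance can be of order $\Delta^2$, and one faulty worker can move it by order $\Delta$. We show that the identity survives down to the spacing $2\Delta/(M+1)$, where the median has the accuracy of an average and is still robust.

\medskip
\noindent{\bf Our contribution.} We introduce a family of bounded noise vectors, called cyclic dithers, and prove the following.
\begin{itemize}[leftmargin=*]
\item \textbf{The gap closes exactly.} The medians along one cycle of the dither average to the mean of the inputs (Theorem~\ref{thm:exact}).
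\item \textbf{The best noise distribution.} Over all joint distributions of the noise, the minimax squared error of the perturbed median is $(7/24+o(1))\Delta^2/M$. A randomly permuted arithmetic progression attains it with zero bias (Theorem~\ref{thm:best}).
\item \textbf{No first-order trade-off with robustness.} Against $k=o(M)$ Byzantine workers, this noise has bias $(1+o(1))k\Delta/M$. No protocol does better (Theorem~\ref{thm:byz}).
\item \textbf{A dither theorem for the median.} With a second cyclic dither, the median is distributed as the mean plus input-independent noise, up to an error exponentially small in $M$. Moreover, $q$ medians give the mean to accuracy $O(\Delta/(q\sqrt M))$ (Theorem~\ref{thm:law}). Theorem~\ref{thm:lower} gives corresponding lower bounds.
\item \textbf{Convergence with a speedup in $M$.} Dithered \medianSGD{} has the rate $O(1/\sqrt{MT}+1/T)$ of mean-based SGD. Dithered \signSGD{} has the rate $\tilde O(1/\sqrt{MT})$ in a mixed norm. Both analyses allow sub-sampling and Byzantine workers (Theorems~\ref{thm:medsgd} and~\ref{thm:signsgd}).
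\end{itemize}

\subsection{Related work}

\paragraph{Noisy signs and majority vote.} \citet{jin} use independent uniform noise before the vote. Their bounds need either an error floor or a noise level that grows with $T$. \citet{tang} remove the bias by averaging the signs, and \citet{jiang25} by broadcasting a randomized sign of that average. \citet{jiang26} give three workers for which the floor of the vote really occurs, and they sum compressed increments instead. We keep the median and the vote, and change the noise.

\paragraph{Byzantine robust optimization.} Bucketing \citep{karimireddy} and nearest-neighbor mixing \citep{allouah} give order-optimal error under second-moment heterogeneity by averaging groups of gradients before a robust rule is applied. They do not make the rule unbiased. Theorem~\ref{thm:byz}(b) is the usual two-world argument of this literature. \citet{paz} determine the robustness of the vote relative to the mean of the honest signs, whereas our target is the mean of the honest gradients.

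\paragraph{Dither and correlated quantization.} Uniform subtractive dither makes quantization error independent of the signal \citep{schuchman,zamir}, while non-subtractive dither cannot \citep{wannamaker}. We borrow the underlying fact that a shifted uniform point on a circle is uniform. \citet{hegazy} use subtractive dither and summation to obtain prescribed error laws, including the sum of uniforms that appears in Theorem~\ref{thm:law}. The construction closest to ours is that of \citet{suresh}, who give workers randomly permuted thresholds and \emph{average} the resulting bits. There, unbiasedness follows from linearity and correlation reduces the variance. For the median, correlation is what removes the bias.

\paragraph{Other tools.} Lemma~\ref{lem:sort}(i) is a relative of the averaging theorem for juggling patterns \citep{buhler}. The counting argument in Appendix~\ref{app:upper} resembles the distributional form of Little's law \citep{haji}. Our lower bound linearizes the median in the manner of \citet{ghosh}. We prove the versions that we need.

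\section{Distributed \signSGD{} and \medianSGD{} with cyclic dither}\label{sec:setup}

We allow a fixed set of $k\ge0$ Byzantine workers. They may send anything, and they see all data and all randomness drawn so far, including the current dither. When $k>0$, the average in \eqref{eq:problem} is over the honest workers. The convergence results use the following assumptions.

\smallskip
\noindent\textbf{A1:} Honest stochastic gradients $g_i(x)$ are independent, with $\E g_i(x)=\nabla f_i(x)$ and $\E\|g_i(x)-\nabla f_i(x)\|^2\le\sigma^2$.

\noindent\textbf{A2:} For each $x$ and each coordinate $j$, some interval of length $\Delta$ almost surely contains $g_i(x)_j$ for all honest $i$. The length is known, but the interval is not.

\noindent\textbf{A3:} $\nabla f$ is $L$-Lipschitz and $f(x_1)-\inf f\le D_f$.

\noindent\textbf{A4:} $k\le M/4$.
\smallskip

For full gradients, the bound $|\nabla f_i(x)_j|\le Q$ of \citet{chen} implies A2 with $\Delta=2Q$.

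\smallskip
\noindent\textbf{Notations:} Throughout, $M=2n+1\ge3$ and $[M]=\{1,\dots,M\}$. For a vector $u$, we write $\bar u$ for the mean of its entries, $u_{(l)}$ for the $l$th smallest entry, and $\spr(u)=\max_iu_i-\min_iu_i$. Thus $\med(u)=u_{(n+1)}$ on $\R^M$. Noise is always independent of the inputs. In our theorems, $O(\cdot)$ hides only absolute constants.

\subsection{Cyclic dithers}

Place the workers at distinct points $\tau_1,\dots,\tau_M$ of the circle $\R/b\Z$, and put $h=b/M$. List all lifts of these points to $\R$ in increasing order as $(c_s)_{s\in\Z}$, and let $\iota(s)$ be the worker at $c_s$. Then $c_{s+M}=c_s+b$. Call the placement \emph{$(p,\Delta)$-sparse} if $c_{s+p}-c_s\ge\Delta$ for all $s$. The \emph{cyclic dither} with phase $r\in\Z$ is the vector $\xi^r\in\R^M$ given by
\begin{equation}\label{eq:dither}
\xi^r_{\iota(s)}=c_s-\bar c_r\quad(|s-r|\le n),\qquad \bar c_r\triangleq\frac1M\sum_{|s-r|\le n}c_s .
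\end{equation}
In words, we cut the circle in one of its $M$ gaps, unroll it, and center the points. The vector $\xi^r$ sums to zero, has spread less than $b$, and depends only on $r$ modulo $M$. We use two random placements, each with an independent uniform phase.

\paragraph{Sawtooth dither.} The points are equally spaced and the workers are in uniformly random order. Then $\xi$ is a uniformly random permutation of $(-nh,\dots,-h,0,h,\dots,nh)$, and the placement is $(p,ph)$-sparse for every $p$. We call $h$ the step.

\paragraph{Lattice dither.} Fix $b>\Delta$ and $p\le n+1$. The points are iid uniform, conditioned on being $(p,\Delta)$-sparse. (Without the conditioning, $\xi$ is uniform on the Voronoi cell of the lattice $bA_{M-1}$, which explains the name.) Let $\eta$ be the probability that iid points are not sparse; we require $\eta<1$. A non-sparse placement has $p$ workers within clockwise distance $\Delta$ of another one, so $\eta\le M\,P[\mathrm{Bin}(M-1,\Delta/b)\ge p]$. In particular,
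\begin{align}
p=n+1,\ \rho\triangleq\Delta/b<\tfrac12&:\qquad \eta\le M\big(4\rho(1-\rho)\big)^n,\label{eq:eta}\\
p=\lceil M/4\rceil,\ b=32\Delta&:\qquad \eta\le M\tbinom{M-1}{p}32^{-p}\le 4p\,2^{4p-3}2^{-5p}\le\tfrac14.\label{eq:standard}
\end{align}

\subsection{The algorithms}

Both algorithms use the lattice dither \eqref{eq:standard}, drawn afresh for each coordinate and step. Workers can generate it from shared randomness. In Algorithm~\ref{alg:med} the server may instead add it on arrival. With $q=1$, these are the noisy algorithms of \citet{chen} with a different noise distribution.

\begin{algorithm}[H]
\caption{Dithered \medianSGD{} (one step, $q$ communication rounds)}\label{alg:med}
\begin{algorithmic}[1]
\STATE $g_{t,i}\leftarrow$ average of $q$ independent samples of $g_i(x_t)$
\STATE Draw a placement and a phase $r$ for each coordinate
\STATE $x_{t+1}\leftarrow x_t-\frac{\delta}{q}\sum_{m=0}^{q-1}\med\big(\{g_{t,i}+\xi_i^{\,r+\lceil mM/q\rceil}\}_{i=1}^M\big)$
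\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Dithered \signSGD{} (one step, one communication round)}\label{alg:sign}
\begin{algorithmic}[1]
\STATE $g_{t,i}\leftarrow$ one sample of $g_i(x_t)$
\STATE Draw a dither $\xi$ for each coordinate, and one common vector $W$ uniform on $[-w,w]^d$
\STATE $x_{t+1}\leftarrow x_t-\delta\sign\big(\sum_{i=1}^M\sign(g_{t,i}+\xi_i+W)\big)$
\end{algorithmic}
\end{algorithm}

\section{Equality of the expected median and the mean}

This section treats a single coordinate. The proofs are in Appendices~\ref{app:exact}--\ref{app:lower}. We begin with a deterministic identity.

\begin{theorem}\label{thm:exact}
Let $0\le k\le n$, let the placement be $(n+1-k,\Delta)$-sparse, and let $u\in\R^M$ have $\spr(u)\le\Delta$. Then
\begin{equation}\label{eq:identity}
\frac1M\sum_{r=1}^M\med(u+\xi^r)=\bar u .
\end{equation}
More generally, $\frac1M\sum_{r=1}^M(u+\xi^r)_{(n+1+l)}=\bar u+lh$ for every integer $|l|\le k$.
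\end{theorem}

Adding $u$ moves the points along the circle. Advancing the phase moves the cut past one point, which advances the median by one place in the sorted order of the moved points. Sparsity keeps the cut far enough from the median for this to hold exactly, so each moved point is selected once per cycle.

\subsection{The best distribution for perturbation}

Our main result compares the sawtooth with every other noise, whether independent or correlated, bounded or unbounded, biased or unbiased.

\begin{theorem}\label{thm:best}
(a) Let $\xi$ be the sawtooth dither with step $h=\Delta/(n+1)$, so that $|\xi_i|<\Delta$. Whenever $\spr(u)\le\Delta$,
\[
\E[\med(u+\xi)]=\bar u,\qquad \Var(\med(u+\xi))\le\frac{7}{24}\,\frac{\Delta^2}{M-1}.
\]
(b) As $M\to\infty$, with the infimum taken over all random vectors $\xi\in\R^M$,
\[
\inf_{\xi}\ \sup_{\spr(u)\le\Delta}\E\big[(\med(u+\xi)-\bar u)^2\big]=\Big(\frac7{24}+o(1)\Big)\frac{\Delta^2}{M}.
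\]
\end{theorem}

The proof of (b) shows that accuracy of order $\Delta/\sqrt M$ forces the noise values to have asymptotically constant density on $(-\Delta,\Delta)$. The sawtooth has the largest such density. The hardest inputs put a quarter of the workers at each end of the interval and spread the other half evenly.

\subsection{Byzantine robustness}

\begin{theorem}\label{thm:byz}
Let $k\le n$ workers be Byzantine, and let the honest inputs have spread at most $\Delta$ and mean $\bar u$.

(a) Use the sawtooth dither with step $h\ge\Delta/(n+1-k)$. Under any attack, the expected median differs from $\bar u$ by at most $(n+1)kh/(M-k+1)$. For the smallest allowed step, this is at most
\[
\Big(1-\frac{2k}{M+1}\Big)^{-1}\frac{k\Delta}{M-k}.
\]
(b) Every protocol, with any messages and any aggregation rule, has bias at least $k\Delta/(M-k)$ on some such instance.
\end{theorem}

Suppose that we prepare for $k=o(M)$ faults. The step in (a) exceeds that of Theorem~\ref{thm:best} by a factor $1+o(1)$. If nobody attacks, the median is therefore exactly unbiased and has asymptotically optimal variance. Under attack, it has asymptotically minimax bias. So in this model the trade-off suspected by \citet{chen} is absent to first order.

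\subsection{The distribution of the median}

The lattice dither controls the entire law of the error. Let $Z=h(U_1+\dots+U_{M-1})$, where the $U_s$ are iid uniform on $[-\frac12,\frac12]$.

\begin{theorem}\label{thm:law}
Use the lattice dither, and let $\spr(u)\le\Delta$.

(a) For every Borel set $A$, we have $P[\med(u+\xi)-\bar u\in A]\le P[Z\in A]/(1-\eta)$. Hence $\med(u+\xi)$ is within total variation $\eta$ of $\bar u+Z$.

(b) For $q\in[M]$, the average $\frac1q\sum_{m=0}^{q-1}\med(u+\xi^{r+\lceil mM/q\rceil})$ has mean $\bar u$ and variance at most $b^2/(12(1-\eta)q^2M)$. The variance is zero when $q=M$.

If $|l|\le n+1-p$, both parts also hold for the order statistic of rank $n+1+l$, with $\bar u+lh$ in place of $\bar u$.
\end{theorem}

By \eqref{eq:eta}, we can make $\eta$ exponentially small in $M$ for any fixed ratio $b/\Delta>2$. Part (a) then gives a general reduction from median-based to mean-based algorithms. Consider any fault-free algorithm that takes $T$ coordinate-wise medians of vectors with coordinate-wise spread at most $\Delta$. Give each median fresh lattice dithers that are used for nothing else. Couple the $dT$ scalar medians one at a time. With probability at least $1-dT\eta$, the whole trajectory coincides with that of the algorithm that receives the \emph{means} plus independent copies of $Z$.

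\subsection{Tightness of the analysis}

\begin{theorem}\label{thm:lower}
(a) If $\E[\med(u+\xi)]=\bar u$ for all $u\in\{0,\Delta\}^M$, then $\spr(\xi)\ge\Delta$ almost surely. In particular, the $\xi_i$ cannot be iid.

(b) If $|\xi_i|\le b$ for all $i$, then for some $u\in\{0,\Delta\}^M$ the total variation distance between $\med(u+\xi)-\bar u$ and $\med(\xi)$ is at least $\frac1{4M}\big(\frac{\Delta}{\mathrm e(2b+\Delta)}\big)^M$.

(c) Let $q\le M$, and let $\zeta^1,\dots,\zeta^q\in\R^M$ be noise vectors with any joint law. Every estimator of $\bar u$ based on these vectors and on the $q$ values $\med(u+\zeta^m)$ has, for some $u\in[0,\Delta]^M$, mean squared error at least
\[
\frac{(1-q/M)^3\,\Delta^2}{12(q+1)^2M}.
\]
\end{theorem}

Thus an amplitude of order $\Delta$ is necessary, and so is an exponentially small defect in Theorem~\ref{thm:law}(a). For $q\le M/2$, Theorem~\ref{thm:law}(b) with the parameters \eqref{eq:standard} is optimal up to a constant.

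\section{Convergence of Dithered \medianSGD{} and Dithered \signSGD{}}

Below, $T$ is the budget of communication rounds. It also bounds the number of stochastic gradients per worker.

\begin{theorem}\label{thm:medsgd}
Assume A1--A4. Let $q\le\min(M,T)$, $N=\lfloor T/q\rfloor$ and $V=\frac{\sigma^2}{qM}+\mathbf 1_{q<M}\frac{d\Delta^2}{q^2M}$. With $\delta=\min\{1/L,\sqrt{D_f/(LVN)}\}$, Algorithm~\ref{alg:med} satisfies
\[
\frac1N\sum_{t=1}^N\E\|\nabla f(x_t)\|^2=O\bigg(\sqrt{\frac{LD_f\sigma^2}{MT}}+\frac{qLD_f}{T}+\mathbf 1_{q<M}\sqrt{\frac{LD_f\,d\Delta^2}{qMT}}+\frac{d\Delta^2k^2}{M^2}\bigg).
\]
\end{theorem}

For $q=1$ and $k=0$, the leading order is $\sqrt{d/(MT)}$, in place of the earlier $d^{3/4}/T^{1/4}$. The noise level does not depend on $T$. For $T\ge M$, the choice $q=\min\{M,\lceil(d\Delta^2T/(MLD_f))^{1/3}\rceil\}$ turns the two middle terms into
\[
O\bigg(\frac{LD_f}{T}+\min\Big\{\Big(\frac{d\Delta^2}{M}\Big)^{1/3}\Big(\frac{LD_f}{T}\Big)^{2/3},\ \frac{MLD_f}{T}\Big\}\bigg).
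\]
The only term of order $T^{-1/2}$ is then the sampling term of mean-based SGD.

The last term of the theorem cannot be improved in general. Take $f_i(x)=\frac L2\|x\|^2+u_i\sum_jx_j$, with the inputs $u_i$ from the proof of Theorem~\ref{thm:byz}(b). The two indistinguishable objectives have gradients at distance $2\sqrt d\,k\Delta/(M-k)$ everywhere.

\begin{theorem}\label{thm:signsgd}
Assume A1--A4 and $T\ge3$. Put $h=32\Delta/M$, $\nu=10\Delta/\sqrt M$, $w=4\nu\sqrt{\ln T}+8kh$ and $\delta=\sqrt{D_f/(LdT)}$. Algorithm~\ref{alg:sign} satisfies
\[
\frac1T\sum_{t=1}^T\E\sum_{j=1}^d\min\Big\{\nabla f(x_t)_j^2,\ \frac w2|\nabla f(x_t)_j|\Big\}\le 3w\sqrt{\frac{dLD_f}{T}}+d\Big(kh+\frac{2\nu}{T^2}\Big)^2 .
\]
\end{theorem}

As in \citet{chen}, the criterion is quadratic in small coordinates and linear in large ones; here the transition is at $w/2$. For $k=0$, the leading term is $O(\Delta\sqrt{dLD_f\ln T/(MT)})$. The server takes a plain majority vote, and the workers keep no state other than the model.

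\section{Conclusion and discussion}

Bounded noise can close the gap between median and mean completely. A permuted arithmetic progression does so with asymptotically optimal variance and robustness. A lattice dither also makes median-based and mean-based algorithms agree in distribution, up to an exponentially small error. We end with the limits of these results.

\medskip
\noindent{\bf What does the construction require?} It needs a bound $\Delta$ on the spread and, for \signSGD{}, shared randomness. A worker that fails to report must be counted among the $k$ faults. A server that knows $\Delta$ and may use any rule could also clip and average. Our results concern what is possible when the rule is the median or the vote.

\medskip
\noindent{\bf What remains open?} Theorem~\ref{thm:best}(b) is asymptotic, and we do not know the best noise for each fixed $M$. The powers of $\Delta/b$ in \eqref{eq:eta} and Theorem~\ref{thm:lower}(b) differ by about a factor of two. Theorem~\ref{thm:lower}(c) does not cover noise chosen after seeing earlier medians. We have not treated unbounded sampling noise, optimized the constant in \eqref{eq:standard}, or run experiments.

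\appendix

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

\begin{lemma}\label{lem:sort}
Let $(a_s)_{s\in\Z}$ satisfy $a_{s+N}=a_s+b$, where $N\ge1$ and $b>0$. It has a nondecreasing rearrangement $(y_s)$ with $y_{s+N}=y_s+b$ and the following properties.

(i) For every $\alpha$, $\sum_{s=\alpha}^{\alpha+N-1}y_s=\sum_{s=\alpha}^{\alpha+N-1}a_s$.

(ii) Let $p\ge1$, and suppose that $a_s\le a_{s'}$ whenever $s'\ge s+p$. If $\alpha\le r-p+1$ and $\beta\ge r+p-1$, then $y_r$ is the $(r-\alpha+1)$th smallest of $a_\alpha,\dots,a_\beta$.
\end{lemma}

\begin{proof}
Define
\begin{equation}\label{eq:count}
C(z)=\alpha-1+\#\{s\ge\alpha:a_s\le z\}-\#\{s<\alpha:a_s>z\}.
\end{equation}
Replacing $\alpha$ by $\alpha+1$ leaves this unchanged. The function $C$ is nondecreasing and right-continuous, its jumps are the multiplicities of the $a_s$, and $C(z+b)=C(z)+N$. Hence $y_r\triangleq\min\{z:C(z)\ge r\}$ is a nondecreasing rearrangement with $y_{r+N}=y_r+b$.

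(i) Grouping the indices modulo $N$ gives $C(z)=\alpha-1+\sum_{s=\alpha}^{\alpha+N-1}(\lfloor(z-a_s)/b\rfloor+1)$. Since $y_s\le z$ if and only if $s\le C(z)$, formula \eqref{eq:count} and this grouping also hold with $y$ in place of $a$. Integrate both expressions over $[0,b]$, using $\int_0^b\lfloor(z-a)/b\rfloor\,dz=-a$.

(ii) Let $z^*$ be the stated order statistic. Then $\min(a_r,\dots,a_\beta)\le z^*\le\max(a_\alpha,\dots,a_r)$. By the hypothesis, $a_s\le z^*$ for $s<\alpha$ and $a_s\ge z^*$ for $s>\beta$. Now \eqref{eq:count} gives $C(z^*)\ge r$, and $C(z)\le r-1$ for $z<z^*$.
\end{proof}

Apply the lemma with $N=M$, $p=n+1-k$ and $a_s=c_s+u_{\iota(s)}$. Sparsity and $\spr(u)\le\Delta$ give the hypothesis of (ii). Put
\[
\bar y_r=\frac1M\sum_{|s-r|\le n}y_s,\qquad e_r=y_r-\bar y_r .
\]
By periodicity $\bar y_{r+1}=\bar y_r+h$, and by (i) $\bar y_r=\bar c_r+\bar u$. The entries of $u+\xi^r$ are the numbers $a_s-\bar c_r$ with $|s-r|\le n$. For $|l|\le k$, part (ii) applies at the index $r+l$ with $\alpha=r-n$ and $\beta=r+n$. It yields
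\begin{equation}\label{eq:rep}
(u+\xi^r)_{(n+1+l)}=y_{r+l}-\bar c_r=\bar u+lh+e_{r+l}.
\end{equation}
The sequence $e$ has period $M$, and $\sum_{r=-n}^ne_r=M\bar y_0-\sum_{r=-n}^n(\bar y_0+rh)=0$. \hfill$\square$

\section{Proof of Theorem \ref{thm:best}}

Let $K(x)=|x|-x^2/2$. For a signed measure $F$ on $[0,1]$, put $J(F)=\iint K(x-x')\,dF(x)\,dF(x')$. If $F$ is the law of $X$, and we also write $F$ for its distribution function, then
\begin{equation}\label{eq:J}
J(F)=2\int F(z)(1-F(z))\,dz-\Var(X).
\end{equation}

\begin{lemma}\label{lem:J}
The maximum of $J$ over probability measures on $[0,1]$ is $7/24$.
\end{lemma}

\begin{proof}
Let $F^*$ have atoms of mass $1/4$ at $0$ and $1$, and density $1/2$ between them. For $x\in[0,1]$,
\[
\int K(x-x')\,dF^*(x')=\frac14\Big(\frac12+x(1-x)\Big)+\frac12\Big(\frac13-\frac{x(1-x)}2\Big)=\frac7{24}.
\]
Hence $J(F)=7/24+J(F-F^*)$ for every probability measure $F$. On $[-1,1]$ we have $K(x)=\frac13-\frac2{\pi^2}\sum_{l\ge1}l^{-2}\cos(\pi lx)$. Since $F-F^*$ has total mass zero,
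\[
J(F-F^*)=-\frac2{\pi^2}\sum_{l\ge1}l^{-2}\Big|\int \mathrm e^{\mathrm i\pi lx}\,d(F-F^*)(x)\Big|^2\le0.\qedhere
\]
\end{proof}

\subsection{Proof for (a)}\label{app:upper}

After translating and scaling, $h=1$, $\Delta=n+1$ and $u\in[0,\Delta]^M$.

First consider integer inputs $v\in\{0,\dots,n+1\}^M$. We claim that $\med(v+\xi)$ has the same law as
\[
S=\sum_{j=1}^{n+1}\mathbf 1\{v_{\pi(j)}\ge j\},
\]
where $\pi$ is a uniform permutation of $[M]$. Both variables take values in $\{0,\dots,n+1\}$. Fix $l\in\{0,\dots,n\}$ and count the workers with $v_i+\xi_i>l$. The $n-l$ workers with $\xi_i>l$ always count. For $j\in[n+1]$, the worker with $\xi_i=l+1-j$ exists, and counts if and only if $v_i\ge j$. Workers with smaller offsets never count. So the count is distributed as $n-l+S$. The median exceeds $l$ exactly when the count is at least $n+1$. Thus $P[\med(v+\xi)>l]=P[S>l]$, which proves the claim.

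Let $X$ be a uniformly chosen entry of $v$, and let $\chi_j=\mathbf 1\{X\ge j\}$, so that $\sum_j\chi_j=X$. Then $\E S=\bar v$. Because sampling is without replacement, distinct terms $j,j'$ of $S$ have covariance $-\Cov(\chi_j,\chi_{j'})/(M-1)$. Let $F$ be the law of $X/\Delta$. Then $\sum_j\Var(\chi_j)=\Delta\int F(1-F)$. Using $M\le2\Delta$, \eqref{eq:J} and Lemma~\ref{lem:J},
\[
\Var(S)=\frac{M\sum_j\Var(\chi_j)-\Var(X)}{M-1}\le\frac{\Delta^2J(F)}{M-1}\le\frac{7\Delta^2}{24(M-1)}.
\]

For real inputs, let $\theta$ be uniform on $[0,1)$ and put $v_i=\lfloor u_i+\theta\rfloor$. Rounding is monotone and the $\xi_i$ are integers, so $\med(v+\xi)=\lfloor\med(u+\xi)+\theta\rfloor$. Since $\E_\theta\lfloor z+\theta\rfloor=z$,
\[
\med(u+\xi)-\bar u=\E_\theta[\med(v+\xi)-\bar v].
\]
The integer case and Jensen's inequality finish the proof.

\subsection{Proof for (b)}

Part (a) gives the upper bound. For the lower bound, scale to $\Delta=1$. Suppose that, for infinitely many $M$, some noise has worst-case mean squared error at most $R/M$. We show that $R\ge J(F)$ for every law $F$ with a continuous density $\varphi$ of compact support in $(0,1)$. Such laws are weakly dense and $J$ is weakly continuous, so Lemma~\ref{lem:J} then gives $R\ge7/24$.

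\paragraph{Step 1: fixing the noise.} Consider the following priors on $u$, all supported on vectors of spread at most one.
\begin{itemize}[leftmargin=*]
\item Under $P_0$, the $u_i$ are iid with law $F$.
\item Under $P_1$, we draw $\theta$ uniformly from $[0,1]$, and then the $2u_i$ are iid Bernoulli$(\theta)$.
\item The priors $P_2,P_3,\dots$ run over the rational pairs $a,c>0$ with $a+c\le1$. The $u_i$ are iid on $\{-a,c\}$ with mean zero.
\end{itemize}
For $x\in\R^M$, let $R_l(x)=M\,\E_{u\sim P_l}(\med(u+x)-\bar u)^2$. Then $\E R_l(\xi)\le R$ for every $l$. Given $\varepsilon>0$, we can therefore choose a deterministic $x=x^{(M)}$ with
\[
R_0(x)+\varepsilon\sum_{l\ge1}2^{-l}R_l(x)\le(1+\varepsilon)R .
\]
In particular, each $R_l(x)$ is bounded in $M$. Let $H_M$ be the empirical distribution function of $x$. By Helly's theorem, along a subsequence $H_M$ converges to a nondecreasing $H:\R\to[0,1]$ at all continuity points of $H$. Put $G=H-\frac12$.

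\paragraph{Step 2: the noise is flat.} Under the prior on $\{-a,c\}$, we have $\bar u\to0$ and hence $\med(u+x)\to0$ in probability. The fraction of the values $u_i+x_i$ that are at most $z$ has mean $(cH_M(z+a)+aH_M(z-c))/(a+c)$ and variance at most $1/(4M)$. For $\gamma>0$, with probability tending to one, this fraction is above $1/2$ at $z=\gamma$ and below $1/2$ at $z=-\gamma$. So for all but countably many $\gamma>0$,
\[
cG(a+\gamma)+aG(-c+\gamma)\ \ge\ 0\ \ge\ cG(a-\gamma)+aG(-c-\gamma).
\]
Approximate by rational pairs and let $\gamma\to0$. We obtain $G(a)/a=G(-c)/(-c)$ for all real $a,c>0$ such that $a+c<1$ and $G$ is continuous at $a$ and $-c$. Any two continuity points in $(0,1)$ can be paired with the same small $c$, and similarly in $(-1,0)$. So these ratios have a common value $\lambda$. By monotonicity and $|G|\le\frac12$,
\begin{equation}\label{eq:flat}
G(z)=\lambda z\quad\text{on }(-1,1),\qquad 0\le\lambda\le\tfrac12 .
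\end{equation}

\paragraph{Step 3: the slope is positive.} Work under $P_1$, and clip the median to $[0,\frac12]$. This does not increase its distance from $\bar u$. Hence twice the clipped median estimates $\theta$ with mean squared error at most a constant times $1/M$. Clipping commutes with the median, so this estimator depends only on the $u_i$ with $|x_i|\le\frac12$. By \eqref{eq:flat}, there are $A=(\lambda+o(1))M$ of them. Under the uniform prior, the Bayes risk for $\theta$ from $A$ Bernoulli samples is $1/(6(A+2))$. Therefore $\lambda>0$.

\paragraph{Step 4: linearizing the median.} Work under $P_0$, and let $\mu=\E u_1$. Define
\[
\Phi_M(z)=\frac1M\sum_iF(z-x_i),\qquad B_M(z)=\frac1{\sqrt M}\sum_i\big(\mathbf 1\{u_i+x_i\le z\}-F(z-x_i)\big).
\]
The derivatives $\Phi_M'(z)=\int\varphi(z-y)\,dH_M(y)$ are equicontinuous and bounded by $\|\varphi\|_\infty$. The function $\varphi(\mu-\cdot)$ has compact support in $(-1,1)$, so $\Phi_M'(\mu)\to\lambda$ by \eqref{eq:flat}.

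For fixed $C$, we have $\sup_{|z-\mu|\le C/\sqrt M}|B_M(z)-B_M(\mu)|\to0$ in probability. Indeed, each increment has mean zero and variance at most $C\|\varphi\|_\infty/\sqrt M$. By monotonicity, the supremum exceeds the maximum over a grid of mesh $\gamma/\sqrt M$ by at most $\gamma\|\varphi\|_\infty$. For fixed $\gamma$ the grid has a bounded number of points, and $\gamma$ is arbitrary.

Write $Y=\med(u+x)$. Since $R_0(x)$ is bounded, $\sqrt M(Y-\mu)$ is tight. Almost surely there are no ties, so $\Phi_M(Y)+B_M(Y)/\sqrt M=(n+1)/M$. Combining these facts gives
\begin{equation}\label{eq:linear}
\lambda\sqrt M(Y-\bar u)=\kappa_M-S_M+o_P(1),\qquad S_M\triangleq B_M(\mu)+\lambda\sqrt M(\bar u-\mu),
\end{equation}
where $\kappa_M=\sqrt M((n+1)/M-\Phi_M(\mu))$ is deterministic.

The variable $S_M$ is $M^{-1/2}$ times a sum of independent, centered, uniformly bounded terms. Its variance is
\[
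\int\Big[F(\mu-y)(1-F(\mu-y))+2\lambda\Cov(\mathbf 1\{u_1\le\mu-y\},u_1)\Big]dH_M(y)+\lambda^2\Var(u_1).
\]
The integrand is continuous with compact support in $(-1,1)$, and $\int\Cov(\mathbf 1\{u_1\le z\},u_1)\,dz=-\Var(u_1)$. So the variance tends to $s^2=\lambda\int F(1-F)-\lambda^2\Var(u_1)$, and $S_M$ converges in law to $\mathcal N(0,s^2)$ by Lindeberg's theorem. By tightness $\kappa_M$ is bounded, so we may assume that it converges. Fatou's lemma in \eqref{eq:linear}, together with $0<\lambda\le\frac12$ and \eqref{eq:J}, gives
\[
(1+\varepsilon)R\ge\liminf R_0(x)\ge\frac{s^2}{\lambda^2}=\frac1\lambda\int F(1-F)-\Var(u_1)\ge J(F).
\]
Let $\varepsilon\to0$. \hfill$\square$

\section{Proof of Theorem \ref{thm:byz}}

\subsection{Proof for (a)}

Translate the honest inputs into $[0,\Delta]$, and put $N=M-k+1$. For $u\in[0,\Delta]^{N-1}$, let $\Gamma(u)$ be the expected $(n+1)$th smallest of the numbers $u_i+h\pi(i)$, where $\pi:[N-1]\to[M]$ is a uniform injection. Under any attack, the median is at most the $(n+1)$th smallest honest message. So its expectation is at most $\Gamma(u)-(n+1)h$. We show that the symmetric function
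\[
\psi(u)\triangleq\Gamma(u)-\bar u-(n+1)(M+1)h/N
\]
vanishes. This gives the upper bound $\bar u+(n+1)kh/N$. The lower bound follows by reflection, since $-\xi$ has the same law as $\xi$.

Take $v\in[0,\Delta]^N$. Place $N$ labels uniformly at random on distinct points among $M+1$ equally spaced points of a circle of length $(M+1)h$. Define $c_s$ and $\iota(s)$ as in Section~\ref{sec:setup}, and let $a_s=c_s+v_{\iota(s)}$. Lemma~\ref{lem:sort}(ii) applies with $p=n+1-k$. It shows that $y_r$ is the $(n+1)$th smallest of $a_{r-n},\dots,a_{r+n-k}$.

This window contains every label except $j=\iota(r-n-1)$. So $y_r-c_{r-n-1}$ is the $(n+1)$th smallest, over $i\ne j$, of $v_i$ plus the clockwise distance from $j$ to $i$. For each fixed $j$, these distances are $h$ times a uniform injection into $[M]$. As $r$ runs over one period, each label is omitted once. Let $v_{-j}$ be $v$ without its $j$th entry. By Lemma~\ref{lem:sort}(i),
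\[
\sum_{j=1}^N\Gamma(v_{-j})=\E\sum_{r=1}^N(y_r-c_{r-n-1})=\sum_{j=1}^Nv_j+(n+1)(M+1)h .
\]
Equivalently, $\sum_j\psi(v_{-j})=0$. Take $v=(u,0)$. At least one term equals $\psi(u)$. Every other term either equals $\psi(u)$ or has an argument with fewer nonzero entries than $u$. Induction on the number of nonzero entries gives $\psi=0$.

\subsection{Proof for (b)}

Give $k$ workers the input $-\Delta$, another $k$ the input $\Delta$, and the rest the input $0$. Let everyone follow the protocol. Either of the two extreme groups may be the Byzantine one. The honest spread is at most $\Delta$ in both cases, and the output has the same law. The honest means are $\pm k\Delta/(M-k)$, so the bias is at least $k\Delta/(M-k)$ in one case. \hfill$\square$

\section{Proof of Theorem \ref{thm:law}}

The sequences $y$ and $e$ of Appendix~\ref{app:exact} are defined for every placement, and \eqref{eq:rep} holds for sparse ones. We first study $e$ for iid uniform $\tau_i$, without conditioning. Conditioning on sparsity then multiplies the expectation of any nonnegative function by at most $1/(1-\eta)$. The means are given by Theorem~\ref{thm:exact}. Since $r+l$ is again a uniform phase, it suffices to treat $l=0$.

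The points $\tau_i+u_i$ are iid uniform on the circle, whatever $u$ is, and $(y_s)$ lists their lifts. The phase is uniform and independent, so $y_r$ is a lift of a uniformly chosen one of them. Hence the distances $y_{r+s}-y_r$, for $s\in[M-1]$, are the order statistics of $M-1$ iid uniform variables on $[0,b]$. Since $\bar y_r=\bar y_{r+n}-nh$,
\begin{equation}\label{eq:IH}
e_r=nh-\frac1M\sum_{s=1}^{M-1}(y_{r+s}-y_r)=\frac1M\sum_{s=1}^{M-1}\Big(\frac b2-(y_{r+s}-y_r)\Big).
\end{equation}
This has the law of $Z$, which proves (a).

For (b), let $\gamma_s=y_{r+s+1}-y_{r+s}$ for $0\le s<M$. These are uniform spacings, so
\[
\E[\gamma_s\gamma_{s'}]=\frac{b^2(1+\mathbf 1_{s=s'})}{M(M+1)}.
\]
Put $\omega(s)=((s\bmod M)-n)/M$. By \eqref{eq:IH}, $e_{r+a}=\sum_{s=0}^{M-1}\omega(s-a)\gamma_s$ for every integer $a$. The sum of the $q$ errors is therefore $\sum_s\Omega(s)\gamma_s$, where $\Omega(s)=\sum_m\omega(s-\lceil mM/q\rceil)$ and $\sum_s\Omega(s)=0$.

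For $0\le s,a<M$ we have $(s-a)\bmod M=s-a+M\mathbf 1_{a>s}$. Exactly $\lfloor sq/M\rfloor+1$ of the shifts $\lceil mM/q\rceil$ are at most $s$. So $\Omega(s)$ is the fractional part of $sq/M$ plus a constant. As $s$ varies, this fractional part is equidistributed over the multiples of $\gcd(q,M)/M$ in $[0,1)$. Hence $\sum_s\Omega(s)^2\le M/12$, and $\Omega=0$ when $q=M$. It follows that
\[
\E\Big(\sum_s\Omega(s)\gamma_s\Big)^2=\frac{b^2\sum_s\Omega(s)^2}{M(M+1)}\le\frac{b^2}{12M}.
\]
Divide by $q^2$ and condition on sparsity. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

For $\epsilon\in\{0,1\}^M$, write $|\epsilon|=\sum_i\epsilon_i$ and $s_\epsilon=(-1)^{n+M-|\epsilon|}$. For all $\xi$ and $z$,
\begin{equation}\label{eq:top}
\sum_\epsilon s_\epsilon\mathbf 1\{\med(\Delta\epsilon+\xi)>z\}=\binom{2n}{n}\mathbf 1\{\xi_i\le z<\xi_i+\Delta\text{ for all }i\}.
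\end{equation}
Indeed, if the condition on the right fails for some $i$, the indicator on the left does not depend on $\epsilon_i$ and the sum cancels. Otherwise the indicator is $\mathbf 1\{|\epsilon|>n\}$, and we use $\sum_{l=0}^n(-1)^l\binom Ml=(-1)^n\binom{2n}n$.

\subsection{Proof for (a)}

Integrating \eqref{eq:top} over $z$ gives $\sum_\epsilon s_\epsilon\med(\Delta\epsilon+\xi)=\binom{2n}n(\Delta-\spr(\xi))_+$. By unbiasedness, the left side has expectation $\sum_\epsilon s_\epsilon\Delta|\epsilon|/M=0$. So $\spr(\xi)\ge\Delta$ almost surely. In contrast, iid variables all fall in one interval of length $\Delta/2$ with positive probability.

\subsection{Proof for (b)}

Let $\kappa$ be the largest of the distances in question, and put $\ell=2b+\Delta$. The function
\[
R(z)=\sum_\epsilon s_\epsilon P[\med(\xi)+\Delta|\epsilon|/M>z]
\]
vanishes outside $[-b,b+\Delta]$, and $R\ge-2^M\kappa$ by \eqref{eq:top}. For a polynomial $\phi$, the integral $\int\phi'R$ is, up to sign, the expected $M$th finite difference of $\phi$ at $\med(\xi)$ with step $\Delta/M$. Taking $\phi(z)=z$ gives $\int R=0$, and hence $\int|R|\le2^{M+1}\kappa\ell$. Taking $\phi(z)=(z-\Delta/2)^M$ gives
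\[
(\Delta/\mathrm e)^M\le M!\,(\Delta/M)^M\le M(\ell/2)^{M-1}\int|R|\le4M\ell^M\kappa .
\]

\subsection{Proof for (c)}

Condition on the noise vectors, and let $u$ be uniform on $[0,\Delta]^M$. Almost surely no round has a tie. Reveal to the estimator, for each round, the median, the worker attaining it, and the side on which every other worker falls. Call a worker a pivot if it attains the median in some round.

Given this information, the inputs of the pivots are known. The other inputs are independent, and each $u_i$ is uniform on an interval $I_i$, because each constraint involves only one unknown. So the Bayes risk is at least
\[
\frac1{12M^2}\sum_i\E\big[|I_i|^2\,\mathbf 1\{i\text{ is not a pivot}\}\big].
\]
Fix $i$ and all other inputs. In each round, the values of $u_i$ that make $i$ the median form an interval. The rest of $[0,\Delta]$ has at most $q+1$ components. Their total length is $(1-\pi_i)\Delta$, where $\pi_i$ is the conditional probability that $i$ is a pivot. The revealed information is constant on each component, so $I_i$ contains the component of $u_i$.

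The conditional expectation of the $i$th term is thus at least $\Delta^{-1}$ times the sum of the cubed lengths. By convexity, this is at least $\Delta^2(1-\pi_i)^3/(q+1)^2$. There are at most $q$ pivots, so $\sum_i\E\pi_i\le q$. Jensen's inequality completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:medsgd}}

Fix a step and condition on the past. Let $\bar g$ be the honest mean of the $g_{t,i}$, and let $G$ be the average of the $q$ medians. For the analysis, give every Byzantine worker the virtual input $\bar g$. In each coordinate, the resulting $M$ inputs have mean $\bar g_j$ and spread at most $\Delta$.

Changing $k$ of $M$ numbers leaves the median between the original order statistics of ranks $n+1-k$ and $n+1+k$. By A4, $\lceil M/4\rceil\le n+1-k$. So Theorem~\ref{thm:law} gives
\begin{equation}\label{eq:sandwich}
\bar g_j-kh+E_j^-\le G_j\le\bar g_j+kh+E_j^+ ,
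\end{equation}
where, given the samples, the $E_j^\pm$ have mean zero and variance at most $v=\mathbf 1_{q<M}(32\Delta)^2/(9q^2M)$. Consequently
\[
\|\E G-\nabla f(x_t)\|^2\le dk^2h^2,\qquad
\E\|G-\nabla f(x_t)\|^2\le\frac{2\sigma^2}{q(M-k)}+8dv+4dk^2h^2=O(V)+4dk^2h^2 .
\]
By A3 and $\delta\le1/L$,
\begin{align*}
\E f(x_{t+1})&\le f(x_t)-\delta\langle\nabla f(x_t),\E G\rangle+\frac\delta2\|\E G\|^2+\frac{L\delta^2}2\E\|G-\E G\|^2\\
&\le f(x_t)-\frac\delta2\|\nabla f(x_t)\|^2+\frac\delta2\|\E G-\nabla f(x_t)\|^2+\frac{L\delta^2}2\E\|G-\nabla f(x_t)\|^2 .
\end{align*}
Summing over $t$ and inserting $\delta$,
\[
\frac1N\sum_{t=1}^N\E\|\nabla f(x_t)\|^2\le\frac{2D_f}{\delta N}+O(L\delta V)+5dk^2h^2=O\Big(\frac{LD_f}N+\sqrt{\frac{LD_fV}N}+dk^2h^2\Big).
\]
It remains to use $N\ge T/(2q)$ and $h=32\Delta/M$. \hfill$\square$

\section{Proof of Theorem \ref{thm:signsgd}}

Fix a step and a coordinate $j$, and condition on the past. Let $a=\nabla f(x_t)_j$. We treat $a\ge0$; the other case is symmetric, with rank $n+1+k$ in place of $n+1-k$.

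Use virtual inputs as above. The dithered order statistic of rank $n+1-k$ is $a-kh+X$, where $X=(\bar g_j-a)+E_j^-$ has mean zero. We bound $\bar g_j-a$ by Hoeffding's lemma. We bound $E_j^-$, given the samples, by Theorem~\ref{thm:law}(a) and $\E\,\mathrm e^{\lambda U_1}\le\mathrm e^{\lambda^2/24}$. This gives
\[
\E\,\mathrm e^{\lambda X}\le\frac43\exp\Big(\frac{\lambda^2\Delta^2}{8(M-k)}+\frac{\lambda^2h^2M}{24}\Big)\le\frac43\,\mathrm e^{\lambda^2\nu^2/2}.
\]
Since $w/2\ge2\nu\sqrt{\ln T}$,
\[
\E(X-w/2)_+\le\frac43\int_{w/2}^\infty\mathrm e^{-z^2/(2\nu^2)}dz\le\frac{2\nu}{T^2}.
\]
Put $\beta=kh+2\nu/T^2$. Each of its terms is at most $w/8$, so $\beta\le w/4$.

If $a-kh+X+W_j>0$, then at least $n+1+k$ of the $M$ perturbed inputs are positive. At least $n+1$ of them are honest, so the vote $\mathsf v_j$ is $+1$. Hence $\mathsf v_j\ge\sign(a-kh+X+W_j)$ almost surely. For every real $y$ we have $\E\sign(y+W_j)\ge\min(y,w)/w$. Therefore
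\[
w\,\E\mathsf v_j\ge\E\big[\min(a,w/2)-kh+\min(X,w/2)\big]\ge\min(a,w/2)-\beta .
\]
Next, $2a\beta\le a\min(a,w/2)+\beta^2$. For $a\le w/2$ this is the AM--GM inequality, and otherwise it follows from $\beta\le w/4$. So for either sign of $a$,
\[
a\,\E\mathsf v_j\ge\frac{\min\{a^2,\,w|a|/2\}-\beta^2}{2w}.
\]
By A3, $f(x_{t+1})\le f(x_t)-\delta\langle\nabla f(x_t),\mathsf v\rangle+L\delta^2d/2$. Summing over $t$ bounds the left side of the theorem by
\[
2w\Big(\frac{D_f}{\delta T}+\frac{L\delta d}2\Big)+d\beta^2=3w\sqrt{\frac{dLD_f}T}+d\beta^2 .
\]
\hfill$\square$

\end{document}
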